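# When Does an Accurate Density Estimate Give an Accurate Reduced-Set Kernel PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced set methods for kernel PCA (KPCA) and manifold learning replace a dataset by a weighted set with nearly the same kernel density estimate. Their premise is that the spectral decomposition is then nearly the same as well. This paper determines exactly when the premise holds uniformly in the dimension. For a radial kernel, it holds for KPCA and diffusion maps if and only if the Gaussian bandwidths making up the kernel satisfy the Müntz condition, with one exception: Laplacian eigenmaps with a single Gaussian. In particular it fails for Gaussian KPCA, even when the density error is an arbitrarily high inverse power of the dimension. We prove matching upper and lower bounds on the KPCA error in every dimension $d\ge2$, for all kernels whose bandwidths lie in a compact interval. We also characterize the kernels for which the error is linear. Finally, we exhibit data on which the best reduced set density estimate selects the wrong principal component, while uniform sampling selects the right one.

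## 1 Introduction

KPCA, Laplacian eigenmaps [1] and diffusion maps [3] all diagonalize a kernel matrix indexed by the data. Both training and evaluation become cheaper if the data is first replaced by a small weighted set. Kingravi, Vela and Gray [8] proposed to take this set from any reduced set density estimate (RSDE), that is, any sparse approximation of the kernel density estimate (KDE). They called the method reduced set KPCA (RSKPCA) and suggested the same treatment for other kernel manifold learning algorithms (KMLAs).

The principle behind the proposal is that accuracy of the density estimate, measured by the maximum mean discrepancy (MMD), carries over to the eigendecomposition. If so, kernel herding [2], KDE coresets [11] and kernel thinning [5] can all serve as black boxes for spectral learning. The bounds of [8] do not establish this. Like those for the density-weighted Nyström method [15], they assume that data points are close to their centers, which is much stronger than a small MMD.

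Existing theory does not decide the question. Radial kernels metrize weak convergence on a Euclidean ball [13], so the principle holds in each fixed dimension by compactness, with no rate. They remain characteristic on Hilbert space [16], but compactness is lost there. Dwivedi and Mackey [5] pass from guarantees for a rough kernel to guarantees for a smoother one, whereas KPCA requires the opposite direction. Yan and Zhang [14] show, in models with independent factors, that matching low-order moments makes the MMD polynomially small in the dimension. Their analysis covers the Gaussian and Laplacian kernels alike. These two kernels turn out to give opposite answers here.

**Approach.** The squared Gaussian MMD between two distributions is an entire function of the inverse squared bandwidth. The density error and the KPCA error are two different averages of this function, so upper bounds follow from counting its zeros. Lower bounds come from data in which different points carry different amounts of high-dimensional noise. The limiting kernel for such data is due to El Karoui [6]; see also [9]. The construction also uses a classical lemma of Luxemburg and Korevaar [10]. Müntz conditions have appeared before in a different kernel problem, the density of dot-product ridge functions [4].

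**Contribution.** Write a radial kernel as a mixture of Gaussians $e^{-t\|x-y\|^2}$. Call it a *Müntz kernel* if $\sum 1/t=\infty$, where the sum is over the positive $t$ in the support of the mixture. The first contribution (Theorem 4.2) is a complete answer to whether density accuracy implies spectral accuracy uniformly in the dimension.

| Kernel | KPCA | Laplacian eigenmaps | Diffusion maps, $0<\alpha\le1$ |
|---|---|---|---|
| Müntz (e.g. Laplacian, Matérn, inverse multiquadric) | yes | yes | yes |
| A single Gaussian | no | yes | no |
| Any other (e.g. a sum of two Gaussians) | no | no | no |

The second contribution is a set of sharp rates in terms of the MMD error $\epsilon$.

1. For Gaussian Laplacian eigenmaps, the worst operator error is $\exp(-\Theta(\log\frac1\epsilon/\log\log\frac1\epsilon))$ in every dimension (Theorem 4.1).
2. The KPCA error is $O(\epsilon)$ uniformly in the dimension exactly when the mixing measure is subconvolutive. For the Laplacian kernel the best constant is $\sqrt2$ (Theorem 5.1).
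3. For bandwidths in a compact interval, the KPCA error is determined jointly in $\epsilon$ and $d$ (Theorem 5.2). For the Gaussian at $\epsilon=e^{-d^\gamma}$ with $0<\gamma\le 1$, it is $\epsilon^{2\gamma/(1+\gamma)+o(1)}$.

**Organization.** Section 2 defines the operators. Section 3 constructs perturbations that the KDE cannot detect. Section 4 proves the classification, and Section 5 derives the rates for KPCA. Section 6 analyzes the optimal RSDE on an explicit dataset.

## 2 KPCA, KMLAs and Kernel Smoothing

A *radial kernel* here is a continuous nonconstant function of $\|x-y\|$ that is positive definite in every dimension and has $k(x,x)=1$. By Schoenberg's theorem [12], these are exactly the kernels

$$k(x,y)=\varphi(\|x-y\|^2),\qquad \varphi(u)=\int_{[0,\infty)}e^{-tu}\,d\nu(t),$$

where $\nu\neq\delta_0$ is a probability measure. Put $S=\operatorname{supp}\nu\setminus\{0\}$. The kernel is *Müntz* if $\sum_{t\in S}1/t=\infty$, and *Gaussian* if $\nu$ is a point mass. Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\psi(x)=k(x,\cdot)$.

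Fix $R>0$. Datasets and reduced sets are probability measures $P,Q$ on the ball $B=\{x\in\mathbb R^d:\|x\|\le R\}$. Keeping $R$ fixed as $d$ grows amounts to scaling the bandwidth with the spread of the data. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $k$ and $R$. The norm of a measure is its total variation.

The KDE and the MMD are

$$p_P=\int\psi\,dP,\qquad \operatorname{MMD}(P,Q)=\|p_P-p_Q\|_{\mathcal H}.$$

Since $\|p_P-p_Q\|_\infty\le \operatorname{MMD}(P,Q)\le(2\|p_P-p_Q\|_\infty)^{1/2}$, the classification is unchanged if density error is measured uniformly.

The KPCA operator and, for $\alpha\in[0,1]$, the diffusion map operator are

$$K_P=\int\psi\otimes\psi\,dP,\qquad G^\alpha_P=\int\frac{\psi\otimes\psi}{p_P^{\alpha}\,q_P}\,dP,\qquad\text{where } q_P=\int p_P^{-\alpha}\psi\,dP. \tag{1}$$

Both have the form $T_P=\int w_P\,\psi\otimes\psi\,dP$. The nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $T_P$ are those of the integral operator on $L^2(P)$ with kernel $\sqrt{w_P(x)}\,k(x,y)\sqrt{w_P(y)}$. Thus $K_Q$ corresponds to the weighted Gram matrix of RSKPCA, and $G^\alpha_Q$ to the Markov matrix of [3]. The case $\alpha=0$ gives Laplacian eigenmaps and normalized cut.

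For $T=K$ or $T=G^\alpha$, define

$$\omega^T_d(\epsilon)=\sup\{\|T_P-T_Q\|_{\rm HS}:\operatorname{MMD}(P,Q)\le\epsilon\}.$$

Call $T$ *density stable* if $\sup_d\omega_d^T(\epsilon)\to0$ as $\epsilon\to0$. The Hilbert–Schmidt error controls eigenvalues and, given a spectral gap, eigenspaces [8, 17]. The next lemma converts every lower bound below into one for finite datasets and their subsets.

**Lemma 2.1.** *Suppose $\operatorname{MMD}(P,Q)\le\epsilon$, where $\epsilon>0$. Suppose also that $T_P$ and $T_Q$ differ by more than $2b$, either in Hilbert–Schmidt norm or in the $i$th eigenvalue. Then some finite dataset in $B$ and one half of it have MMD at most $\epsilon$, and their operators differ by more than $b$ in the same sense.*

*Proof.* On the compact set $B$, integrals of continuous Hilbert-valued functions depend continuously on the measure in the weak topology. Hence $p_P$, $q_P$ and $T_P$ are, in turn, weakly continuous in $P$. Approximate $P$ and $Q$ by empirical measures of $n$ points each, and pool the points. The pooled dataset has MMD at most $\epsilon/2+o(1)$ from either half. By the triangle inequality, one of the halves has the required error. ∎

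For a signed measure $\mu$ on $B$, let

$$F_\mu(z)=\iint e^{-z\|x-y\|^2}\,d\mu(x)\,d\mu(y).$$

This function is entire and is nonnegative on $[0,\infty)$. If $\mu=P-Q$, then $F_\mu(0)=0$ and $|F_\mu(z)|\le4e^{4R^2|z|}$, while $|F_\mu|\le4$ on the right half-plane. The kernel $k^l$ has mixing measure $\nu^{*l}$, so

$$\Big\|\int\psi^{\otimes l}\,d\mu\Big\|^2=\int F_\mu\,d\nu^{*l}. \tag{2}$$

For $l=1$ this is $\operatorname{MMD}(P,Q)^2$, and for $l=2$ it is $\|K_P-K_Q\|_{\rm HS}^2$.

For $\operatorname{Re}z>0$, Fourier inversion gives $F_\mu(z)=(4\pi z)^{-d/2}\int|\hat\mu(v)|^2e^{-\|v\|^2/4z}\,dv$. Taking absolute values yields

$$\Big|F_\mu\Big(\frac t{1+iy}\Big)\Big|\le(1+y^2)^{d/4}F_\mu(t),\qquad t>0,\ y\in\mathbb R. \tag{3}$$

## 3 Perturbations Invisible to the KDE

Let $\eta$ be a real signed measure on $[0,R^2]$, with Laplace transform $g(z)=\int e^{-zr}d\eta(r)$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, and let $\eta^{(d)}$ be the radial measure obtained from $\eta$ through $r\mapsto\sqrt r\,\xi$. For $d\ge2$, the numbers

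$$\beta_n=\prod_{l=1}^n\frac{l}{d/2+l-1},\qquad n\ge0,$$

are nonincreasing.

**Lemma 3.1.** *Let $d\ge2$ and $t>0$, and write $g(t+tw)=\sum_n g_nw^n$. Then*

$$F_{\eta^{(d)}}(t)=\sum_{n\ge0}\beta_ng_n^2 .$$

*In particular, $0\le F_{\eta^{(d)}}(t)-g(t)^2\le2\|\eta\|^2/d$. If $g$ vanishes to order at least $j$ at $t$, then $F_{\eta^{(d)}}(t)\le\beta_j\|\eta\|^2$.*

*Proof.* For independent $\xi,\xi'$, the odd moments of $\langle\xi,\xi'\rangle$ vanish, and the $2n$th moment is $\prod_{l=1}^n\frac{2l-1}{d+2l-2}$. Hence

$$\mathbb E\,e^{2v\langle\xi,\xi'\rangle}=\sum_n\beta_n\frac{v^{2n}}{(n!)^2}.$$

Set $v=t\sqrt{rr'}$, multiply by $e^{-t(r+r')}$, and integrate against $\eta\otimes\eta$. This gives the identity. Since $|g|\le\|\eta\|$ on the right half-plane, Parseval's identity gives $\sum g_n^2\le\|\eta\|^2$. Both estimates follow. ∎

The next lemma is a form of a result in [10]. A proof is included because the exact real zero set is needed.

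**Lemma 3.2.** *Let $\Lambda\subset[0,\infty)$ satisfy $\sum_{t\in\Lambda\setminus\{0\}}1/t<\infty$. For all $b>0$ and $j\ge1$, there is a real signed measure on $[0,b]$ whose Laplace transform has real zero set exactly $\Lambda$, with every such zero of order at least $j$.*

*Proof.* By taking convolution powers, it suffices to treat $j=1$. Split $\Lambda$ into a finite set $\Lambda_0$ and a set $\Lambda_1$ with $4\sum_{\Lambda_1}1/t\le b/2$. Take a nonzero smooth $\chi\ge0$ supported in $(0,b/2)$, and put $\chi_0=\prod_{t\in\Lambda_0}(\frac d{dr}-t)\chi$. The transform of $\chi_0$ has real zero set $\Lambda_0$.

The function $E(z)=(1-z)(1-e^{-4z})/(4z)$ is the transform of a measure on $[0,4]$. It satisfies $E(0)=1$, its only real zero is $1$, and for real $v$,

$$|E(iv)|^2=\cos^2v\,\frac{\sin^2v}{v^2}+\sin^2v\cos^2v\le1 .$$

Convolve $\chi_0$ successively with the measures whose transforms are $E(z/t)$, $t\in\Lambda_1$. The resulting functions are supported in $[0,b]$. The product $\prod_{\Lambda_1}E(z/t)$ converges locally uniformly and has real zero set $\Lambda_1$. By dominated convergence on the imaginary axis and Plancherel's theorem, the functions converge in $L^2[0,b]$. Their limit is the required density. ∎

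Now add a two-dimensional signal $s$ to noise of squared length $r$. Let

$$Z=\{(s,r)\in\mathbb R^2\times[0,\infty):\|s\|^2+r\le R^2\},\qquad \kappa\big((s,r),(s',r')\big)=\varphi(\|s-s'\|^2+r+r').$$

The kernel $\kappa$ is continuous and positive definite, with values in $[\varphi(4R^2),1]$. For a probability measure $M$ on $Z$, define $p_M,q_M,T_M$ as in Section 2, using $\kappa$ in place of $k$. Let $M^{(d)}$ be the law of $(s,\sqrt r\,\xi)\in\mathbb R^{d+2}$.

**Lemma 3.3.** *For every $i$, $\lambda_i(T_{M^{(d)}})\to\lambda_i(T_M)$ as $d\to\infty$.*

*Proof.* Regard both kernels as functions of two triples $(s,r,\xi)$ and $(s',r',\xi')$. Their arguments in $\varphi$ differ by $2\sqrt{rr'}\langle\xi,\xi'\rangle$. For fixed $\xi$, the law of $\langle\xi,\xi'\rangle$ does not depend on $\xi$ and concentrates at zero. Hence the integral of $|k-\kappa|$ over the second triple tends to zero, uniformly in the first.

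It follows that $p$, then $q$, then $w$ converge uniformly. The difference of the kernels $\sqrt w\,k\sqrt w$ and $\sqrt{w_M}\,\kappa\sqrt{w_M}$ therefore tends to zero in $L^2$. Weyl's inequality finishes the proof. ∎

## 4 A Classification of Kernels

For the Gaussian, noise multiplies the feature vector of a point by $e^{-r}$ in the limit. The KDE sees the first power of this factor, and KPCA sees its square. Dividing by the degree, as Laplacian eigenmaps do, restores the first power. The following theorem shows that this cancellation works for arbitrary data.

**Theorem 4.1 (Gaussian Laplacian Eigenmaps).** *Let $k$ be Gaussian. There is $j_0=j_0(k,R)$ such that, for all $d\ge1$ and $j\ge j_0$,*

$$e^{-Cj}\le\omega_d^{G^0}(j^{-j/2})\le e^{-cj}.$$

*Proof.* Rescale so that $k(x,y)=e^{-\|x-y\|^2}$. Put $\mu=P-Q$, $d\tilde\mu=e^{-\|x\|^2}d\mu$ and $m_n=\int x^{\otimes n}d\tilde\mu$. Expanding $e^{2\langle x,y\rangle}$ gives

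$$\operatorname{MMD}(P,Q)^2=\sum_n\frac{2^n}{n!}\|m_n\|^2. \tag{4}$$

Let $D=\int p_P^{-1}\,\psi\otimes\psi\,d\mu$. Both KDEs are at least $e^{-4R^2}$ on $B$, so

$$\|G^0_P-G^0_Q-D\|_{\rm HS}\le e^{8R^2}\operatorname{MMD}(P,Q). \tag{5}$$

Write $p_P(x)=e^{-\|x\|^2}h(x)$, where $h(x)=\int e^{2\langle x,y\rangle-\|y\|^2}dP(y)$ takes values in $[e^{-3R^2},e^{R^2}]$ on $B$.

*Upper bound.* Suppose the MMD is at most $j^{-j/2}$. By (4) and $j!\le2^{1-j}j^j$, we have $\|m_n\|\le2^{(1-j)/2}$ for $n\le j$. For $n>j$, we have $\|m_n\|\le2R^n\le2^{1-j}(2R)^n$. Thus for every $v\in\mathbb R^d$,

$$\Big|\int e^{\langle v,x\rangle}d\tilde\mu(x)\Big|\le4\cdot2^{-j/2}e^{(1+2R)\|v\|}. \tag{6}$$

Next,

$$\|D\|_{\rm HS}^2=\iint\frac{e^{4\langle x,y\rangle}}{h(x)h(y)}\,d\tilde\mu(x)\,d\tilde\mu(y).$$

Replace $1/h(x)$ by $e^{-R^2}\sum_{l<N}(1-e^{-R^2}h(x))^l$, at a uniform cost of $Ce^{-cN}$. For fixed $y$, this sum times $e^{4\langle x,y\rangle}$ is a signed mixture of functions $e^{\langle v,x\rangle}$. The mixture has total variation at most $2^N$ and uses only $\|v\|\le2R(N+1)$. By (6),

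$$\|D\|_{\rm HS}^2\le Ce^{-cN}+C^N2^{-j/2}.$$

Take $N$ to be a small multiple of $j$ and use (5).

*Lower bound.* It suffices to use data on a line. Let $\rho$ be the arcsine law on $[-R,R]$, let $N\in\{j,j+1\}$ be odd, and let $V_N(x)=\cos(N\arccos(x/R))$. Set

$$dP=Y^{-1}e^{x^2}d\rho,\qquad dQ=(1-\theta V_N)\,dP,$$

where $Y\ge1$ normalizes $P$ and $0<\theta\le1$. Since $V_N$ is odd, $Q$ is a probability measure. Orthogonality gives $m_n=0$ for $n<N$, and always $|m_n|\le\theta R^n$. By (4), a choice $\theta=c^N$ makes the MMD at most $j^{-j/2}$.

Here $h(x)=Y^{-1}I_0(2Rx)$, where $I_0$ is the modified Bessel function. The functions $f_0=e^{-x^2}$ and $f_1=\sqrt2\,xe^{-x^2}$ are unit vectors of $\mathcal H$, and

$$\langle f_0,Df_1\rangle=\sqrt2\,\theta\int\frac{x}{I_0(2Rx)}V_N(x)\,d\rho(x).$$

The zeros of $I_0(2Rx)$ are simple and purely imaginary. Let $\pm iy_0$ be the nearest pair, and put $b=(y_0+\sqrt{y_0^2+R^2})/R$. Then $x/I_0(2Rx)$ is a nonzero multiple of $x/(x^2+y_0^2)$, plus a function analytic beyond the ellipse with foci $\pm R$ through $iy_0$.

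The second summand contributes $o(b^{-N})$ to the integral. For odd $N$, the Chebyshev expansion of the Cauchy kernel gives

$$\Big|\int\frac{xV_N(x)}{x^2+y_0^2}\,d\rho\Big|=\frac{b^{-N}}{\sqrt{y_0^2+R^2}}.$$

Hence $\|D\|_{\rm HS}\ge e^{-Cj}$ for large $j$, and (5) completes the proof. ∎

The main theorem shows that there are no other exceptions.

**Theorem 4.2 (Classification).** *Let $k$ be a radial kernel, $R>0$ and $\alpha\in[0,1]$.*

1. *$K$ is density stable if and only if $k$ is Müntz.*
2. *$G^\alpha$ is density stable if and only if $k$ is Müntz, or $k$ is Gaussian and $\alpha=0$.*

*In each unstable case, the following holds for every $A>0$. There are $c_A>0$ and an index $i$ such that, for all large $d$, some finite dataset in $B$ and one half of it have MMD at most $d^{-A}$, while their $i$th eigenvalues differ by at least $c_A$.*

*Proof.* The stable Gaussian case is Theorem 4.1. Step 1 proves stability for Müntz kernels, and Steps 2–5 prove instability in all remaining cases.

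*Step 1: Müntz kernels.* Take any sequence $P_n,Q_n$, in arbitrary dimensions, whose MMD tends to zero. Put $\mu_n=P_n-Q_n$. The functions $F_{\mu_n}$ form a normal family on $\mathbb C$. Any subsequential limit $F$ is entire, bounded on the right half-plane and nonnegative on $[0,\infty)$. It satisfies $\int F\,d\nu=0$, so it vanishes on $S$.

If $S$ has a finite accumulation point, then $F\equiv0$. Otherwise $S$ is a sequence tending to infinity with $\sum_S t/(1+t^2)=\infty$. This violates the Blaschke condition for the zeros of a nonzero bounded analytic function on the half-plane, so again $F\equiv0$. By (2) and dominated convergence,

$$\Big\|\int\psi^{\otimes l}d\mu_n\Big\|\to0\qquad\text{for every }l\ge1. \tag{7}$$

The case $l=2$ shows that $K$ is stable.

For $G^\alpha$, write $p_n=p_{P_n}$ and $q_n=q_{P_n}$. These functions are bounded in $\mathcal H$, and their values on $B$ lie in a fixed compact interval $J\subset(0,\infty)$. The integral $\int p_n^aq_n^b\,\psi^{\otimes l}d\mu_n$ is a contraction of $\int\psi^{\otimes(a+b+l)}d\mu_n$ with $p_n^{\otimes a}\otimes q_n^{\otimes b}$, so it tends to zero by (7). By the Weierstrass theorem,

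$$\Big\|\int\Phi(p_n,q_n)\,\psi^{\otimes l}d\mu_n\Big\|\to0\qquad\text{for every continuous }\Phi\text{ on }J^2. \tag{8}$$

We know that $p_{P_n}-p_{Q_n}\to0$ uniformly. Together with (8) for $\Phi=p^{-\alpha}$ and $l=1$, this gives $q_{P_n}-q_{Q_n}\to0$ uniformly. Hence $w_{P_n}-w_{Q_n}\to0$ uniformly on $B$. Now (8) for $\Phi=p^{-\alpha}/q$ and $l=2$ gives $\|G^\alpha_{P_n}-G^\alpha_{Q_n}\|_{\rm HS}\to0$.

*Step 2: reduction to the limiting kernel.* Suppose $k$ is not Müntz, and fix an integer $j>2A$. Call a signed measure $\sigma=\zeta\otimes\eta$ on $Z$ *invisible* if it has total mass zero and the transform $g$ of $\eta$ vanishes to order at least $j$ on $S$. Such a measure satisfies $\int\kappa(\cdot,z)\,d\sigma(z)=0$.

The Gaussian factors over signal and noise. So by Lemma 3.1, $F_{\sigma^{(d)}}(t)\le\|\zeta\|^2\|\eta\|^2\beta_j$ on $\operatorname{supp}\nu$. Consequently

$$\Big\|\int\psi\,d\sigma^{(d)}\Big\|=O(d^{-j/2}).$$

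By Lemmas 3.3 and 2.1, it remains to find an invisible $\sigma$ and a probability measure $M$ with two properties. First, $M$ dominates a positive multiple of $|\sigma|$. Second, the spectrum of $T_{M+\theta\sigma}$ is not constant for $\theta$ near zero.

*Step 3: KPCA.* Take $\zeta=\delta_0$, and take $\eta$ from Lemma 3.2 with $\Lambda=S\cup\{0\}$ and $b=R^2$. Fix $t\in S$. Since $\sum_S1/t<\infty$, there is a least $n\ge2$ with $nt\notin S$. Then $nt=(n-1)t+t$ lies in the support of $\nu^{*2}$, and $g(nt)\ne0$.

With $M=|\sigma|/\|\sigma\|$, the sum $\sum_i\lambda_i(K_{M+\theta\sigma})^2$ is a quadratic polynomial in $\theta$. Its leading coefficient is $\int g^2\,d\nu^{*2}>0$. The spectrum is therefore not constant.

*Step 4: the trace of $G^\alpha$, and the Gaussian with $\alpha>0$.* The trace is

$$\operatorname{tr}G^\alpha_M=\int\frac{\kappa(z,z)}{p_M(z)^\alpha q_M(z)}\,dM(z).$$

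Adding an invisible $\theta\sigma$ leaves $p_M$ unchanged and adds $\theta\int\kappa(\cdot,z)p_M(z)^{-\alpha}d\sigma(z)$ to $q_M$. The derivative of the trace at $\theta=0$ is therefore $\int H_M\,d\sigma$, where

$$H_M(z)=p_M(z)^{-\alpha}\left[\frac{\kappa(z,z)}{q_M(z)}-\int\frac{\kappa(y,y)\,\kappa(y,z)}{p_M(y)^\alpha q_M(y)^2}\,dM(y)\right]. \tag{9}$$

It suffices to find any probability measure $M$ with $\int H_M\,d\sigma\ne0$. By continuity, this property survives mixing $M$ with a small amount of $|\sigma|/\|\sigma\|$.

Suppose $k$ is Gaussian, rescaled so that $S=\{1\}$, and let $\alpha>0$. Take $M=\delta_{(0,0)}$. Then (9) becomes

$$H_M(s,r)=2e^{\alpha\|s\|^2}\sinh(\|s\|^2)\,e^{-(1-\alpha)r}.$$

Let $\zeta=\delta_s-\delta_0$ with $\|s\|^2=R^2/2$. Take $\eta$ from Lemma 3.2 with $\Lambda=\{1\}$ and $b=R^2/2$. Then $\sigma$ is invisible, and $\int H_M\,d\sigma$ is a positive multiple of $g(1-\alpha)\neq0$.

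*Step 5: non-Gaussian kernels, all $\alpha$.* Use $\sigma$ from Step 3. Suppose, for a contradiction, that $\int H_M\,d\sigma=0$ for every $M$.

Fix $0<u_1<u_2\le R^2$ and weights $c_1,c_2>0$ with sum one. Take $M=c_1\delta_{y_1}+c_2\delta_{y_2}$, where $y_i=(s_i,r_i)$ and $\|s_i\|^2+r_i=u_i$. The values $\kappa(y_i,(0,r))=\varphi(r+u_i)$ do not depend on the choice of these points. Thus $\int H_M\,d\sigma$ depends on them only through

$$\kappa(y_1,y_1)=\varphi(2r_1),\qquad\kappa(y_2,y_2)=\varphi(2r_2),\qquad\kappa(y_1,y_2)=\varphi(u_1+u_2-2\langle s_1,s_2\rangle).$$

Since $\varphi$ is strictly decreasing, these three numbers fill a set with nonempty interior. Formula (9) makes $\int H_M\,d\sigma$ a real-analytic function of them on all of $(0,\infty)^3$. That function must therefore vanish identically.

Set all three numbers equal to $\gamma>0$, and write $p(r)=c_1\varphi(r+u_1)+c_2\varphi(r+u_2)$. The formulas then give $p_M(y_i)=\gamma$, $q_M(y_i)=\gamma^{1-\alpha}$ and $q_M(0,r)=\gamma^{-\alpha}p(r)$. Hence

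$$\int\Big[\gamma^\alpha\varphi(2r)p(r)^{-1-\alpha}-\gamma^{\alpha-1}p(r)^{1-\alpha}\Big]d\eta(r)=0 .$$

Divide by $\gamma^\alpha$ and let $\gamma\to\infty$. Since the weights were arbitrary,

$$\int(1+vf(r))^{-1-\alpha}\,d\eta'(r)=0\qquad\text{for all }v>0,$$

where $f(r)=\varphi(r+u_2)/\varphi(r+u_1)$ and $d\eta'=\varphi(2r)\varphi(r+u_1)^{-1-\alpha}d\eta$. Expanding at $v=0$ gives $\int f^n\,d\eta'=0$ for all $n\ge0$.

Because $\nu$ is not a point mass, $\log\varphi$ is strictly convex, so $f$ is strictly increasing. Polynomials in $f$ are therefore dense in $C[0,R^2]$. It follows that $\eta'=0$, and hence $\eta=0$, which is a contradiction. ∎

## 5 Analysis of Approximation Error

The strongest reading of the principle in [8] is that the KPCA error is at most a constant times the density error. The condition for this is subconvolutivity, which is familiar as a sufficient condition in the theory of reproducing kernel Hilbert algebras [7].

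**Theorem 5.1 (Linear Error).** *Let $L>0$. The inequality $\|K_P-K_Q\|_{\rm HS}\le L\operatorname{MMD}(P,Q)$ holds for all $d,P,Q$ if and only if $\nu^{*2}\le L^2\nu$ as measures on $(0,\infty)$. For the Laplacian kernel the least such $L$ is $\sqrt2$. Every Matérn kernel admits a finite $L$.*

*Proof.* Sufficiency follows from (2), since $F_\mu\ge0$ and $F_\mu(0)=0$.

For necessity, apply the inequality to multiples of $\eta^{(d)}$, where $\eta$ has mass zero, and let $d\to\infty$. Lemma 3.1 gives

$$\int g^2d\nu^{*2}\le L^2\int g^2d\nu$$

for every $g$ in the span of the functions $e^{-tr}-e^{-tr'}$ with $r,r'\in(0,R^2]$. This span is dense in $C_0(0,\infty)$. Indeed, a finite measure annihilating it has a Laplace transform that is constant on an interval. By analyticity the transform is constant everywhere, and since it tends to zero at infinity, the measure is zero. The inequality of measures follows.

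For $e^{-\|x-y\|}$, the densities of $\nu$ and $\nu^{*2}$ are $(4\pi t^3)^{-1/2}e^{-1/(4t)}$ and $2(4\pi t^3)^{-1/2}e^{-1/t}$. The supremum of the second divided by the first is $2$.

A Matérn kernel of smoothness $s$ has mixing density $f(t)\propto t^{-s-1}e^{-b/t}$ for some $b>0$. Then $f*f(t)\le2\sup_{[t/2,t]}f\le2^{s+2}f(t)$. ∎

The next theorem determines the error jointly in accuracy and dimension. Suppose that $\operatorname{supp}\nu$ has minimum $t_->0$ and maximum $t_+<\infty$. For $j\ge1$ and $d\geq2$, define

$$a=\sqrt{\frac j{j+d}},\qquad\Delta_{j,d}^2=\min_{\tau_1,\dots,\tau_j\in[t_-,t_+]}\int\prod_{l=1}^j(|t-\tau_l|+a)^2\,d\nu(t),\qquad\epsilon_{j,d}=j^{-j}\Delta_{j,d}.$$

For $k=e^{-\|x-y\|^2}$, this is simply $\epsilon_{j,d}=(j(j+d))^{-j/2}$.

**Theorem 5.2 (Sharp KPCA Error).** *There is $j_0=j_0(k,R)$ such that, for all $d\ge2$ and $j\ge j_0$,*

$$(c/j)^j\le\omega^K_d(\epsilon_{j,d})\le(C/j)^j .$$

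*The lower bound holds even for the error in the largest eigenvalue.*

*Proof of the upper bound.* Let $\operatorname{MMD}(P,Q)\le\epsilon_{j,d}$ and $F=F_{P-Q}$. Put $\rho=\max(1,2t_+)$. Let $m=|F(z_*)|$ be the maximum of $|F|$ on the disc $|z|\le\rho$. By (2), it suffices to prove $m\le(C/j)^{2j}$.

*Counting zeros.* Choose $C_1>0$ so that $|F|\le e^{C_1j}$ on $|z-z_*|\le j$. We may assume $m\ge(4\rho e^{C_1/2}/j)^{2j}$, since otherwise there is nothing to prove. Let $n(r)$ count the zeros of $F$ within distance $r$ of $z_*$, with multiplicity. Jensen's formula gives

$$n(r)\log(j/r)\le C_1j-\log m\le2j\log\frac j{4\rho}.$$

For $j>16\rho^2$, it follows that $n(4\rho)\le2j$ and $n(\sqrt j)\le4j$.

*Removing zeros.* Let $z_l$ be the zeros within distance $\sqrt j$ of $z_*$, and put $\tilde F(z)=F(z)/\prod_l(z-z_l)$. By the maximum principle, $|\tilde F|\le e^{C_1j}$ on $|z-z_*|\le j$. Also $|\tilde F(z_*)|\ge j^{-4j}$.

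The function $u=C_1j-\log|\tilde F|$ is thus nonnegative and harmonic on $|z-z_*|<\sqrt j$, with $u(z_*)=O(j\log j)$. Harnack's inequality gives $u(z)-u(z_*)\le C\sqrt j\log j$ for $|z|\le\rho$. Therefore

$$|F(z)|\ge c^jm\prod_l\frac{|z-z_l|}{|z_*-z_l|},\qquad|z|\le\rho .$$

Let $\Omega=\{|z|\le\rho,\ \operatorname{Re}z>0\}$, and consider only points $z$ with $|z|\le t_+$ and $\operatorname{Re}z\ge t_-/2$. A zero farther than $4\rho$ from $z_*$ contributes a factor of at least $1/2$. Any other zero outside $\Omega$ contributes at least $t_-/(8\rho)$. Hence

$$|F(z)|\ge c^jm\prod_{z_l\in\Omega}|z-z_l|, \tag{10}$$

and this product has at most $2j$ factors.

*Using the dimension.* Fix $t\in[t_-,t_+]$ and let $z(y)=t/(1+iy)$ for $0\le y\le a$. Inequality (10) applies at these points. They satisfy

$$|z(y)-t|\le t_+a,\qquad |z(y)-z(y')|\ge t_-|y-y'|/2.$$

We claim that, for every $v\in\mathbb C$,

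$$\frac1a\int_0^a\log|z(y)-v|\,dy\ge\log(|t-v|+a)-C. \tag{11}$$

If $|t-v|\ge2t_+a$, this follows from $|z(y)-v|\ge|t-v|/2$. Otherwise, let $y_0\in[0,a]$ minimize $|z(y)-v|$. Then $|z(y)-v|\ge t_-|y-y_0|/4$, and the mean of $\log|y-y_0|$ is at least $\log a-C$. This proves (11).

Since $a^2d\le j$, inequality (3) gives $|F(z(y))|\le e^{j/4}F(t)$. Averaging the logarithm of (10) over $y$ and using (11), we obtain

$$F(t)\ge c^jm\prod_{z_l\in\Omega}(|t-z_l|+a).$$

*Using positivity.* Since $F\ge0$ on $(0,\infty)$, its zeros in $\Omega$ split into at most $j$ pairs, each either conjugate or a double real zero. Replace each pair by its nearest point $\tau_l$ in $[t_-,t_+]$. This does not increase any distance to $t$. If there are fewer than $j$ pairs, add arbitrary points $\tau_l$ at the cost of another factor $c^j$. The points $\tau_l$ do not depend on $t$, so integrating against $\nu$ gives

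$$j^{-2j}\Delta_{j,d}^2\ge\int F\,d\nu\ge c^jm\,\Delta_{j,d}^2 .$$

Thus $m\le(C/j)^{2j}$.

*Proof of the lower bound.* Let $\tau_1,\dots,\tau_j$ attain $\Delta_{j,d}$, and put $h=R^2/(j+1)$. The function

$$g(z)=(1-e^{-hz})\prod_{l=1}^j\big(1-e^{-h(z-\tau_l)}\big)$$

is the transform of a measure $\eta$ on $[0,R^2]$ with mass zero and $\|\eta\|\le C^j$. Write

$$g(z)=h^{j+1}z\,\pi(z)U(z),\qquad \pi(z)=\prod_l(z-\tau_l).$$

Here $U$ is a product of $j+1$ factors of the form $\int_0^1e^{-sv}ds$, with $|v|\le3t_+h$ when $|z|\le2t_+$. Hence $|U|\le C$ on that disc, and $U\ge c$ on $[0,2t_+]$. Set $\mu=\eta^{(d)}$.

*The density error.* Let $\|\sum f_nw^n\|_\beta^2=\sum\beta_n|f_n|^2$. For $i\le j$ we have $\beta_i\le(3a^2)^i$, because $l/(d/2+l-1)\le3l/(d+l)$. For a bounded analytic function $V$ on the unit disc, monotonicity of $\beta_n$ gives

$$\|w^iV\|_\beta\le(\sqrt3a)^i\sup|V|.$$

Expand $\pi(t+tw)$ in powers of $w$ and apply Lemma 3.1. For $t\in[t_-,t_+]$ this yields

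$$F_\mu(t)^{1/2}\le Ch^{j+1}\prod_l\big(|t-\tau_l|+\sqrt3\,t_+a\big).$$

Consequently $\|\int\psi\,d\mu\|\le C^j\epsilon_{j,d}$.

*The operator error.* We have $\int k(0,x)^2d\mu(x)=\int g\,d\nu^{*2}$. On $[t_-,t_+]$ we have $|\pi|\le(t_+-t_-)^j$, and $g\ge0$ beyond $t_+$. The interval $[2t_+-t_-/2,\,2t_+]$ has positive $\nu^{*2}$ measure, and $\pi\ge(t_+-t_-/2)^j$ on it. For large $j$ this interval dominates, so $\int g\,d\nu^{*2}\ge(c/j)^j$.

After multiplying $\mu$ by $c^j$, we can write $\mu=P_1-Q_1$ for probability measures with MMD at most $\epsilon_{j,d}$. Put $D=K_{P_1}-K_{Q_1}$ and $\psi_0=\psi(0)$. Then $\langle\psi_0,D\psi_0\rangle\ge(c/j)^j$, while $\|D\|\le(C/j)^j$ by the upper bound.

*The eigenvalue error.* For $0<\theta\le1/2$, set $P=(1-\theta)\delta_0+\theta P_1$ and $Q=(1-\theta)\delta_0+\theta Q_1$. A top unit eigenvector $f$ of $K_Q$ satisfies

$$1-\theta\le\lambda_1(K_Q)\le(1-\theta)\langle f,\psi_0\rangle^2+\theta.$$

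After a choice of sign, $\|f-\psi_0\|\le2\sqrt\theta$. Therefore

$$\lambda_1(K_P)-\lambda_1(K_Q)\ge\theta\langle f,Df\rangle\ge\theta\big(\langle\psi_0,D\psi_0\rangle-4\sqrt\theta\,\|D\|\big).$$

Taking $\theta=c^j$ with a sufficiently small $c$ completes the proof. ∎

The theorem measures how much each additional bandwidth helps.

**Corollary 5.3.** *Let $k$ be as in Theorem 5.2.*

1. *Suppose $\nu$ consists of exactly $b$ atoms, and let $\epsilon=e^{-d^\gamma}$ with $0<\gamma\le1$. As $d\to\infty$,*
$$\omega^K_d(\epsilon)=\epsilon^{\frac{2b\gamma}{2b\gamma+1-\gamma}+o(1)}.$$
2. *If $\nu$ has a nonzero absolutely continuous part, then $\sup_d\omega_d^K(\epsilon)\le\epsilon^{1-o(1)}$ as $\epsilon\to0$.*

*Proof.* For the first part, placing at least $\lfloor j/b\rfloor$ of the $\tau_l$ at each atom gives $\Delta_{j,d}\le C^ja^{\lfloor j/b\rfloor}$. Conversely, assign each $\tau_l$ to a nearest atom. Some atom receives at most $\lfloor j/b\rfloor$ of them, and the rest are at distance at least $c$ from it. Thus $\Delta_{j,d}\ge c^ja^{\lfloor j/b\rfloor}$.

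For fixed $x>0$ and $j=\lfloor xd^\gamma/\log d\rfloor$, it follows that

$$\log\frac1{\epsilon_{j,d}}\sim x\Big(\gamma+\frac{1-\gamma}{2b}\Big)d^\gamma,\qquad\log\frac1{\omega_d^K(\epsilon_{j,d})}\sim x\gamma d^\gamma .$$

Let $x$ approach $(\gamma+\frac{1-\gamma}{2b})^{-1}$ from both sides, and use monotonicity of $\omega_d^K$.

For the second part, $\nu$ dominates a positive multiple of a probability measure $\nu'$ with bounded density. Then $\int\log|t-\tau|\,d\nu'(t)\ge-C$ for all $\tau$, so Jensen's inequality gives $\Delta_{j,d}\ge c^j$. Apply Theorem 5.2 with the largest $j$ such that $(c/j)^j\ge\epsilon$. Dimension one embeds in dimension two. ∎

Thus averaging a Gaussian over any fixed interval of bandwidths, however short, replaces instability by an almost linear bound that is free of the dimension.

## 6 The Optimal RSDE on an Explicit Dataset

The bad reduced sets above were chosen adversarially. This section shows that minimizing the MMD can itself produce one.

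Let $k(x,y)=e^{-\|x-y\|^2}$, fix $L>0$, and let $e_0,e_1,\dots$ be orthonormal. The dataset $P$ has $n=21N$ points in two clusters. The first cluster consists of $5N$ copies of $z=Le_0$. The second consists of $N$ copies of the origin, $13N$ points $\sqrt{\log2}\,e_i$, and $2N$ points $\sqrt{\log4}\,e_i$. Each of these $15N$ noisy points uses its own direction $e_i$, $i\ge1$. Write $\Pi_x=\psi(x)\otimes\psi(x)$.

**Theorem 6.1.** *Let $Q$ minimize $\operatorname{MMD}(P,Q)$ among probability measures supported on at most $m$ data points. If $m\to\infty$ and $m/n\to0$, then in Hilbert–Schmidt norm*

$$K_P=\tfrac5{21}\Pi_z+\tfrac5{24}\Pi_0+o(1),\qquad K_Q=\tfrac5{21}\Pi_z+\tfrac27\Pi_0+o(1).$$

*Proof.* For a noisy point $x_i$, put $a_i=e^{-\|x_i\|^2}\in\{\frac12,\frac14\}$ and $v_i=\psi(x_i)-a_i\psi(0)$. The $v_i$ are orthogonal to each other, to $\psi(0)$ and to $\psi(z)$. They satisfy $\|v_i\|^2=1-a_i^2$.

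Let $w_i$ be the weight that $Q$ gives to $x_i$. Let $W_z,W_1,W_2,W_4$ be its total weights on the four types of points, in the order listed. Then

$$\operatorname{MMD}^2=\Big\|\big(W_z-\tfrac5{21}\big)\psi(z)+\big(W_1+\tfrac12W_2+\tfrac14W_4-\tfrac8{21}\big)\psi(0)\Big\|^2+\sum_i(1-a_i^2)w_i^2+O(1/n).$$

Consider the weights $(\frac5{21},\frac{16}{63},0,\frac{32}{63})$, with the last spread evenly over $m-2$ points. They give

$$m\operatorname{MMD}^2\to\Big(\tfrac{\sqrt{15}}4\cdot\tfrac{32}{63}\Big)^2.$$

The minimizer does at least as well. Since $\psi(z)$ and $\psi(0)$ are linearly independent and the weights sum to one, it must satisfy $W_z=\frac5{21}+o(1)$ and $W_4=\frac{32}{63}-\frac23W_2+o(1)$. By the Cauchy–Schwarz inequality,

$$m\sum_i(1-a_i^2)w_i^2\ge\Big(\tfrac{\sqrt3}2W_2+\tfrac{\sqrt{15}}4W_4\Big)^2=\Big(\tfrac{\sqrt{15}}4\cdot\tfrac{32}{63}+\big(\tfrac{\sqrt3}2-\tfrac{\sqrt{15}}6\big)W_2+o(1)\Big)^2.$$

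The coefficient of $W_2$ is positive. Hence $W_2\to0$, $W_4\to\frac{32}{63}$ and $W_1\to\frac{16}{63}$.

By orthogonality, the terms of $K_Q$ involving the $v_i$ have norm $O((\sum w_i^2)^{1/2})=o(1)$. The coefficient of $\Pi_0$ is $W_1+W_2/4+W_4/16\to\frac27$. The same computation for $P$ gives $(1+\frac{13}4+\frac2{16})/21=\frac5{24}$. ∎

For large $L$, the vectors $\psi(z)$ and $\psi(0)$ are almost orthogonal. Since $\frac5{24}<\frac5{21}<\frac27$, the first principal component of the data is close to $\psi(z)$, while that of the optimal reduced set is close to $\psi(0)$. By contrast, $m$ independent uniform samples give $\mathbb E\|K_P-K_Q\|_{\rm HS}^2\le1/m$, and so recover the correct component.

## 7 Conclusion

This paper classified the radial kernels for which an accurate reduced set density estimate guarantees accurate KPCA, Laplacian eigenmaps or diffusion maps uniformly in the dimension. With the Laplacian kernel, any RSDE can be used for RSKPCA at the cost of a factor $\sqrt2$. With the Gaussian, any sufficiently accurate RSDE works for Laplacian eigenmaps, but even the optimal one can fail for KPCA. By (2), the reduced set for Gaussian KPCA should instead be fitted with the kernel $k^2$.

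Two quantitative questions remain open. One is the sharp KPCA rate for kernels covered by neither theorem of Section 5. The other is the sharp rate for $G^\alpha$ outside the Gaussian case $\alpha=0$.
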